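\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Approachability in Unknown Stochastic Games with Vector Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's approachability theory describes how an agent can steer her average vector cost to a target set against an adversary. In a stochastic game with an unknown transition kernel she must learn to do so while playing. Existing learning schemes need recurrence assumptions or resets, and a target that itself satisfies Blackwell's condition. We remove these restrictions. For every closed target we construct a single strategy that approaches it almost surely in every finite Stackelberg stochastic game in which it is approachable from all initial states. The strategy observes only the states and its own actions and costs. For general simultaneous-move games the same holds up to any prescribed tolerance. It holds exactly if the target is convex, the game is irreducible, or the target is uniformly approachable. Finally, we show that the tolerance cannot be removed in general. Thus knowledge of the game is never needed for approachability under the Stackelberg order of moves, but can be indispensable without it.
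\end{abstract}

\section{Introduction}

A controller with several objectives is usually asked to keep a vector of long-run average costs in a prescribed region. The region need not be convex: a system may have several acceptable operating regimes whose mixtures are unacceptable. Blackwell \cite{Blackwell} called a set \emph{approachable} if the average cost can be driven to it whatever an adversary does, and gave a geometric sufficient condition for repeated games. Hou \cite{Hou} and Spinat \cite{Spinat} showed that a closed set is approachable only if some subset satisfies that condition.

For stochastic games with a known model, Shimkin and Shwartz \cite{SS} extended Blackwell's theorem under a recurrence assumption, and Milman \cite{Milman} weakened the assumption by playing on windows of growing length. Flesch, Laraki and Perchet \cite{FLP} studied expected costs in quitting games. When the kernel is unknown, Mannor and Shimkin \cite{MS} combine learning algorithms for different steering directions. Our starting point is the paper of Kalathil, Borkar and Jain \cite{KBJ}, who propose a two time scale Q-learning scheme for irreducible Stackelberg games. Finite-time guarantees are available for scalar games under mixing or diameter conditions \cite{BT,WHL}, for concave objectives in communicating Markov decision processes \cite{Cheung}, and for convex targets in episodic games \cite{YTZS}.

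In these learning results the effect of an experiment can be undone, and the learner knows which set to aim at. Neither is true in general. The part of a non-convex target that can be approached depends on the state, and it depends discontinuously on the unknown game. A single wrong transition may force the average to cross a gap in the target, and this may be allowed to happen only finitely often. Yet the learner has to refine her model infinitely often, while the adversary decides when she gets to see each part of the game.

We show that these obstacles can be overcome. Throughout, `approachable' has the meaning of \cite[Definition 1]{KBJ}: almost sure convergence from every initial state. The main contributions are as follows.
\begin{enumerate}
\item[(i)] For each closed set $D$, one strategy approaches $D$ in \emph{every} finite Stackelberg stochastic game in which $D$ is approachable. It does not know the kernel, the costs or the size of the game, and it does not observe the adversary's actions. It also works for simultaneous moves if $D$ is convex, the game is irreducible, or $D$ is approachable in Blackwell's original uniform sense (Theorem \ref{thm:learn}).
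\item[(ii)] For each $\epsilon>0$, one strategy approaches the $\epsilon$-neighborhood of $D$ in every finite stochastic game in which $D$ is approachable, with no further assumption (Theorem \ref{thm:eps}).
\item[(iii)] Statement (ii) is false for $\epsilon=0$ (Theorem \ref{thm:counter}).
\end{enumerate}
These results determine what can be learned. Our strategies use exhaustive search, and we make no claim about computational efficiency. A rate of convergence that is uniform over adversaries is impossible in this generality (Remark \ref{rem:rate}).

Several earlier ideas enter the proofs. We aim at the nearest point of an invariant set, as in \cite{Blackwell} and in the extremal aiming of Krasovskii and Subbotin \cite{KS}. Semialgebraicity, introduced to stochastic games by Bewley and Kohlberg \cite{BK}, makes the risks taken along the way summable. Robustness to errors in the kernel comes from the multiplicative perturbation argument used by Solan \cite{Solan}. Searching through controllers until one works goes back to M{\aa}rtensson \cite{Martensson}, and redrawing a hypothesis after a failed test appears in \cite{FY}. Ranking the states is customary for games with tail objectives \cite{Chatterjee}. Our search runs through a tree of hypotheses, in which a small failure may reject only a fine detail of the current hypothesis.

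Section \ref{sec:prelim} describes the model. Section \ref{sec:cond} gives a necessary condition for approachability and a strategy based on it that tolerates errors in the model. Section \ref{sec:learn} presents the learning algorithm. Section \ref{sec:ext} treats games with losing states and general simultaneous-move games. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A game $\Gamma$ has a finite state space $\cS\subset\mathbb{N}$, a finite action space $\cA=\cA^1\times\cA^2$, a transition kernel $p(s,a,\cdot)$, and a cost $c:\cS\times\cA\to U$, where $U$ is the closed Euclidean unit ball of $\mathbb{R}^K$. At stage $n=0,1,\dots$ the two agents simultaneously choose $a_n=(a_n^1,a_n^2)$. Their behavioral strategies $\sigma^1,\sigma^2$ may depend on all past states and actions. The average cost of agent 1 is
\[
x_n=\frac1n\sum_{m<n}c(s_m,a_m).
\]
We write $d(x,D)$ for the distance from $x$ to $D$, and $p_{\min}$ for the least positive transition probability.

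The game is a \emph{Stackelberg game} if $\cA^2$ is the set of all maps from $\cA^1$ to a finite set of \emph{replies}, and $p$ and $c$ depend on $a^2$ only through the reply $a^2(a^1)$. This is the normal form of a stage in which agent 2 sees $a^1$ before moving. The game is \emph{irreducible} if every pair of stationary strategies induces an irreducible chain.

\begin{definition}[Approachable Set]
A strategy $\sigma^1$ \emph{approaches} a closed set $D$ if $d(x_n,D)\to0$ almost surely for every $\sigma^2$ and every initial state. If such a strategy exists, $D$ is \emph{approachable}. It is \emph{uniformly approachable} if, in addition, $\sigma^1$ can be chosen so that $\sup_{\sigma^2,s_0}\Pb(\sup_{n\ge N}d(x_n,D)>\delta)\to0$ as $N\to\infty$, for every $\delta>0$.
\end{definition}

Since $x_n\in U$, we may assume that $D$ is a nonempty compact subset of $U$.

\begin{definition}[Learning Strategy]
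A \emph{learning strategy} is a randomized rule for agent 1 that is specified in terms of $D$ and $\cA^1$ alone, and uses only the observed states and her own past actions and costs.
\end{definition}

We describe such strategies by means of private random draws. In a fixed game there are countably many finite histories, so no question of measurability arises.

A \emph{trap} is a nonempty set $C\subset\cS$ such that each $s\in C$ has an action $a^2$ with $p(s,(a^1,a^2),C)=1$ for all $a^1$. Two games are \emph{$\rho$-close} if they have the same states and actions, $|c-c'|\le\rho$, and $e^{-\rho/|\cS|}p'\le p\le e^{\rho/|\cS|}p'$. Here the actions of agent 2 are labeled $1,\dots,|\cA^2|$.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $s$ lies in no trap disjoint from $Y\subset\cS$, then uniformly random play by agent 1 leads from $s$ to $Y$ within $|\cS|$ stages with probability at least $(p_{\min}/|\cA^1|)^{|\cS|}$. To see this, repeatedly add to $Y$ the states from which the current set is entered with positive probability whatever $a^2$ is. What remains is empty or a trap.
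\item[(F2)] A finite discounted zero-sum stochastic game has a value and stationary optimal strategies. Every stationary strategy has a pure stationary best reply \cite{Shapley}.
\item[(F3)] The normalized discounted value is a semialgebraic function of the discount rate and the payoffs, and it converges as the rate tends to $0$ \cite{BK}. A semialgebraic function on a half-line is eventually bounded by a polynomial \cite[Section 2.6]{BCR}.
\item[(F4)] If $w(s)$ is the limit in (F3), then for each $\delta>0$ the maximizer can guarantee from $s$ that the expected $\liminf$ of the average payoff is at least $w(s)-\delta$ \cite{MN}.
\end{enumerate}

\section{Conditions for Approachability of Closed Sets}\label{sec:cond}

Fix a set $X\subsetneq\cS$ of \emph{goal states}. Only the case $X=\emptyset$ is used before Section \ref{sec:eps}.

Let $T\subset\cS\setminus X$ be nonempty, let $g:T\times\cA\to[-4,4]$, and let $\tau$ be the first time the state is outside $T$. For $\lambda\in(0,1)$, $M\ge1$ and $R\ge0$, consider the scalar game in which agent 1 minimizes
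\begin{equation}\label{eq:aux}
J_{\lambda,M,R}=\E\Big[\sum_{t<\tau}\lambda(1-\lambda)^tg(s_t,a_t)+M(1-\lambda)^\tau\big(I\{s_\tau\notin X\}-R\,I\{s_\tau\in X\}\big)\Big].
\end{equation}
This is a discounted game in which the states outside $T$ are absorbing. Denote its value by $w_{\lambda,M,R}(s)$. We call $(T,g)$ \emph{tenable} if for every $\eta>0$ there is an $R$ such that
\[
\lim_{\lambda\to0}w_{\lambda,M,R}(s)\le\eta\qquad\text{for all }M\ge1\text{ and }s\in T.
\]
When $X=\emptyset$, the parameter $R$ plays no role. Tenability then says that agent 1 can keep the average of $g$ nonpositive with negligible risk of leaving $T$.

\begin{definition}[Blackwell System]
Let $B=(B_s)_{s\notin X}$ be a family of compact subsets of $U$ whose \emph{domain} $G=\{s:B_s\ne\emptyset\}$ is nonempty. It is a \emph{Blackwell system} if, for every closed ball $O$ with center $o\in U$ and radius $\ge0$ that meets some $B_s$, the pair
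\begin{equation}\label{eq:pair}
T=\{s:B_s\cap O\neq\emptyset\},\qquad g(s,a)=\min_{y\in B_s\cap O}\ip{o-y}{c(s,a)-y}
\end{equation}
is tenable.
\end{definition}

If there is one state and $O$ touches $B_s$ at a single point, this is Blackwell's condition.

We now describe how agent 1 uses a Blackwell system $B$ of a \emph{model} $\Gamma'$, which may differ from the true game $\Gamma$. For $n\ge20$ put
\[
\gamma(n)=(\log n)^{-2},\qquad \lambda(n)=\frac{1}{n\gamma(n)}.
\]
Both numbers are at most $1/2$.

\medskip
\noindent\textbf{A block with parameters $M,R$:} Suppose that at stage $n$ the state is $s\in G$ and the average is $x$. Let $z$ be a point of $B_s$ nearest to $x$, and put $V=|x-z|^2$. Let $O$ be the ball with diameter $[x,z]$, and compute $(T,g)$ from \eqref{eq:pair} in $\Gamma'$. Agent 1 privately draws $L\in\{1,2,\dots\}$ from the geometric law with mean $1/\lambda(n)$. For $\min(L,\tau)$ stages she plays a stationary strategy that is optimal for $J_{\lambda(n),M,R}$ in $\Gamma'$. The block is \emph{broken} if $\tau\le L$.

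\medskip
For $X=\emptyset$, \emph{steering by $(\Gamma',B)$} means playing consecutive blocks with $M=\gamma(n)^{-2}$ until one is broken. Let $n_i$ and $V_i$ be the values of $n$ and $V$ after $i$ unbroken blocks, and put $\gamma_i=\gamma(n_i)$ and $\Pi_i=\prod_{l<i}(1-2\gamma_l)$.

\begin{theorem}[Strategy for Approachability]\label{thm:steer}
Let $B$ be a Blackwell system of $\Gamma'$ with $X=\emptyset$, and let $\eta\in(0,1)$. There is an $N(\Gamma',\eta)$ with the following property. Suppose that $\Gamma$ is $\rho$-close to $\Gamma'$ with $\rho\le1/2$, and that steering starts at a stage $n_0\ge N(\Gamma',\eta)$ from a state of $G$. Then, whatever the past and whatever $\sigma^2$, with probability at least $1-\eta$ no block is ever broken and
\[
V_i\le\Pi_iV_0+42\rho\,(1-\Pi_i)+\eta\qquad\text{for all }i.
\]
\end{theorem}

We first show that the penalty $M$ may grow with time, and that the strategies of the model remain good in nearby games.

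\begin{proposition}\label{prop:robust}
Given $\Gamma'$, $X$ and $\eta\in(0,1)$, there are $R$ and $N$ such that the following holds for every tenable pair $(T,g)$ of $\Gamma'$, every $n\ge N$ and every $M\in[1,\gamma(n)^{-2}]$. Let $\pi$ be a stationary optimal strategy for $J_{\lambda(n),M,R}$ in $\Gamma'$, and let $\Gamma$ be $\rho$-close to $\Gamma'$ with $\rho\le1/2$. Then in $\Gamma$, from every state of $T$, the strategy $\pi$ guarantees
\[
J_{\lambda(n),M,8R}\le\eta+20\rho .
\]
\end{proposition}

\begin{proof}
We first find $R$ and $N$ such that $w_{\lambda(n),M,R}\le\eta$ on $T$ in $\Gamma'$. The value is $1$-Lipschitz in $g$ and nonincreasing in $R$, and the tenable pairs have a finite $\eta/2$-net. So it suffices to obtain the bound $\eta/2$ for one pair.

Choose $R$ so that the limit values are at most $\eta/4$ for all $M$, and put
\[
\ell(M)=\sup\{\lambda_0\le1:\ w_{\lambda,M,R}\le\eta/2\text{ on }T\text{ for all }\lambda<\lambda_0\}.
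\]
This function is positive and semialgebraic. It is bounded away from zero on bounded intervals, because $w_{\lambda,M,R}$ is Lipschitz in $M$ uniformly in $\lambda$. By (F3), $\ell(M)\ge C^{-1}M^{-k}$ on $[1,\infty)$ for some $C,k>0$. For large $n$ we have $\lambda(n)<C^{-1}\gamma(n)^{2k}$, which gives the required bound.

By (F2) it is now enough to consider a pure stationary strategy of agent 2. Merge the goal states into one absorbing state $h$, and the other states outside $T$ into one absorbing state $f$. Let $\mu$ and $\mu'$ be the normalized discounted occupation measures in $\Gamma$ and $\Gamma'$. By the Appendix, $e^{-2\rho}\mu'\le\mu\le e^{2\rho}\mu'$.

Let $\psi$ equal the expected stage cost on $T$, $M$ at $f$, and $0$ at $h$. We know that $\int\psi\,d\mu'\le\eta+RM\mu'(h)$. Since $\psi+4\ge0$,
\[
\int(\psi+4)\,d\mu\le e^{2\rho}\int(\psi+4)\,d\mu'\le e^{2\rho}(4+\eta)+e^{4\rho}RM\mu(h).
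\]
The claim follows from $e^{2\rho}\le1+4\rho$ and $e^{4\rho}\le8$.
\end{proof}

The next proposition replaces Blackwell's one-step inequality. Write $\gamma=\gamma(n)$ and $\lambda=\lambda(n)$. Let $H$ be the event that the block is broken at a goal state, and $F$ the event that it is broken elsewhere. Let $V^+$ be the value of $V$ after an unbroken block. All expectations are conditional on the past at the start of the block.

\begin{proposition}\label{prop:block}
Given $\Gamma'$, $X$ and $\eta\in(0,1)$, there are $R$ and $N$ such that the following holds. Suppose that a block with parameters $M\in[1,\gamma^{-2}]$ and $R$ starts at a stage $n\ge N$, in a game that is $\rho$-close to $\Gamma'$ with $\rho\le1/2$. Then there is a random variable $Z$, determined by the block, with $|Z|\le12(1+\lambda L)$ and
\begin{align}
V^+&\le V+2\gamma(Z-V)\quad\text{if the block is unbroken},\label{eq:drift}\\
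\E Z+M\,\Pb(F)&\le42\rho+\eta+16RM\,\Pb(H).\label{eq:mean}
\end{align}
\end{proposition}

\begin{proof}
Count time from the start of the block, and let $c_t$ be the true costs. The center of $O$ is $o=(x+z)/2$, and
\begin{equation}\label{eq:thales}
|x-y|^2+|y-z|^2\le V\qquad(y\in O).
\end{equation}
For $s'\in T$ let $r(s')=\max\{|y-z|:y\in B_{s'}\cap O\}$. By \eqref{eq:thales} and the choice of $z$, we have $r(s_0)=0$.

Suppose that the block is unbroken. The average moves by $\Delta=(n+L)^{-1}\sum_{t<L}(c_t-x)$, and $|\Delta|\le2L/n$. Let $y$ attain $r=r(s_L)$. Then \eqref{eq:thales} gives
\[
V^+\le|x+\Delta-y|^2\le V-r^2+2\ip{x-z}{\Delta}+2r|\Delta|+|\Delta|^2\le V-\tfrac12r^2+2\ip{x-z}{\Delta}+3|\Delta|^2 .
\]
Replacing $n+L$ by $n$ changes $2\ip{x-z}{\Delta}$ by at most $8L^2/n^2$. We also have
\[
\ip{x-z}{c_t-x}=2\ip{o-z}{c_t-z}-V,\qquad -\tfrac12r^2\le-12\gamma r+72\gamma^2,\qquad \tfrac1n=\gamma\lambda .
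\]
Hence \eqref{eq:drift} holds with $Z$ replaced by
\[
Z'=2\lambda\sum_{t<L\wedge\tau}\ip{o-z}{c_t-z}-6\,r(s_L)I\{L<\tau\}+V(1-\lambda L)+36\gamma+10\gamma(\lambda L)^2 .
\]
It also holds with $Z$ replaced by $4+4\lambda L$, because $V^+\le V+4|\Delta|$ and $V\le4$. Put $Z=\min(Z',4+4\lambda L)$. Then \eqref{eq:drift} and the bound on $|Z|$ hold.

It remains to estimate $\E Z'$. For $t<\tau$, the definition of $g$ and the bound $|o-z|\le1$ give
\[
\ip{o-z}{c_t-z}\le g(s_t,a_t)+3r(s_t)+\rho .
\]
We may imagine that the stationary strategy is continued beyond $L$, so that the play is independent of $L$. Since $r(s_0)=0$,
\[
\E\Big[\lambda\sum_{t<L\wedge\tau}r(s_t)\Big]=\sum_{t\ge1}\lambda(1-\lambda)^t\,\E[r(s_t)I\{t<\tau\}]\le\E[r(s_L)I\{L<\tau\}].
\]
Using $\E[\lambda L]=1$ and $\E[(\lambda L)^2]\le2$, we obtain
\[
\E Z\le2\,\E\sum_{t<\tau}\lambda(1-\lambda)^tg(s_t,a_t)+2\rho+56\gamma .
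\]
The terminal term of $J_{\lambda,M,8R}$ has expectation $(1-\lambda)M(\Pb(F)-8R\,\Pb(H))$, and $2(1-\lambda)\ge1$. Now apply Proposition \ref{prop:robust} with $\eta/4$, and take $N$ so large that $56\gamma\le\eta/2$.
\end{proof}

We record three facts about block lengths. First, $\Pb(L\ge n\gamma/2)\ge1/2$, so that $\E[1/\log n-1/\log(n+L)]\ge\gamma^2/16$. Summing over consecutive blocks gives
\begin{equation}\label{eq:squares}
\E\sum_i\gamma_i^2\le16/\log n_0 .
\end{equation}
Second, $L_i/n_i$ has conditional mean $\gamma_i$. On the event $\sum\gamma_i<\infty$ we therefore have $\sum L_i/n_i<\infty$ almost surely, and then $n_i$ is bounded. Hence
\begin{equation}\label{eq:pi}
\Pi_i\to0\quad\text{almost surely on the event that steering never stops.}
\end{equation}
Third, $\Pb(L>\delta n)\le2e^{-\delta(\log n)^2}$, and at most one block starts at each stage. By the Borel--Cantelli lemma,
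\begin{equation}\label{eq:short}
\text{the movement of the average within a block tends to $0$ almost surely.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:steer}]
Apply Proposition \ref{prop:block} with $\eta/2$. Let $Z_i$ be the variable of block $i$, and let $\bar Z_i$ be its conditional mean. Since $H$ is empty and $\bar Z_i\ge-24$, inequality \eqref{eq:mean} shows that $\bar Z_i\le42\rho+\eta/2$ and that block $i$ is broken with conditional probability at most $46\gamma_i^2$. By \eqref{eq:squares}, the probability that some block is broken is $O(1/\log n_0)$.

The martingale $W_i=\sum_{l<i}2\gamma_l(Z_l-\bar Z_l)$ satisfies $\E\sup_iW_i^2=O(1/\log n_0)$, by \eqref{eq:squares} and Doob's inequality. The implied constants are absolute. If no block is broken, iterating \eqref{eq:drift} and summing by parts gives
\[
V_i\le\Pi_iV_0+\sum_{l<i}\frac{\Pi_i}{\Pi_{l+1}}\,2\gamma_lZ_l\le\Pi_iV_0+(1-\Pi_i)(42\rho+\eta/2)+2\sup_l|W_l| .
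\]
The theorem follows for large $n_0$.
\end{proof}

We now show that approachable sets contain Blackwell systems.

\begin{proposition}[Necessary Condition]\label{prop:nec}
Let $D$ be approachable in $\Gamma$.\\
(i) For $X=\emptyset$ there is a Blackwell system with all $B_s\subset D$. If $D$ is uniformly approachable, its domain can be taken to meet every trap.\\
(ii) For every $X\subsetneq\cS$ and $\epsilon>0$ there is a Blackwell system with all $B_s\subset\{x:d(x,D)\le\epsilon\}$.
\end{proposition}

\begin{proof}
We treat both parts together, taking $\epsilon=0$ in part (i).

\emph{Step 1: The sets.} A \emph{position} is a triple $(n,x,s)$ with $n\ge1$, $x\in U$ and $s\notin X$. In a play from this position we write $s_t,c_t$ for the states and costs, and $x_{n+t}=(nx+\sum_{i<t}c_i)/(n+t)$. Put
\begin{align*}
u_\delta(n,x,s)&=\sup_{\sigma^1}\inf_{\sigma^2}\Pb\big(d(x_{n+t},D)\le\epsilon+\delta\text{ for all $t\ge0$ before the first visit to }X\big),\\
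\varphi_s(x)&=\inf_{\delta>0}\ \sup\{u_\delta(n,x',s):n\ge1/\delta,\ |x'-x|\le\delta\}.
\end{align*}
The supremum in the second line decreases as $\delta\downarrow0$. It follows that $\varphi_s$ is upper semicontinuous, and that for compact $Y\subset U$,
\begin{equation}\label{eq:usc}
\lim_{\delta\to0}\ \sup\{u_\delta(n,x,s):n\ge1/\delta,\ x\in Y\}\le\max_Y\varphi_s .
\end{equation}
Let $v=\max_{s,x}\varphi_s(x)$ and $B_s=\{x:\varphi_s(x)=v\}$. These sets are compact, and not all of them are empty.

\emph{Step 2: $v$ is positive.} Let $\sigma^1$ approach $D$. In part (i) we claim that $v=1$. Otherwise \eqref{eq:usc} gives a $\delta$ such that $u_\delta<1-\delta$ whenever $n\ge1/\delta$. After any long enough history, agent 2 can then cause $d(x_n,D)>\delta$ within a finite time with probability greater than $\delta$. By repeating this she makes it happen infinitely often, a contradiction.

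In part (ii), suppose first that $\cS\setminus X$ is not a trap. From some state outside $X$, a uniformly random action then leads to $X$ with probability at least $p_{\min}/|\cA^1|$, so $v>0$. Suppose next that $\cS\setminus X$ is a trap and $v=0$. For $k=1,2,\dots$, agent 2 waits in the trap until $n$ is large. By \eqref{eq:usc} she can then cause $d(x_n,D)>\epsilon$ before $X$ is visited, with probability at least $1-2^{-k-1}$. With probability at least $1/2$ she succeeds for all $k$, again a contradiction.

So $v>0$ in both parts, and therefore $B_s\subset\{x:d(x,D)\le\epsilon\}$.

\emph{Step 3: Staying near $B$.} Fix $\beta\in(0,1]$. Call a position \emph{far} if $d(x,B_s)\ge\beta^2$, which includes the case $B_s=\emptyset$. There is a $\kappa>0$ such that $\varphi_s(x)\le v-2\kappa$ at far positions.

Let $z\in B_s$ and $\zeta>0$, and let $\delta<\beta^2$ be small. By \eqref{eq:usc}, all positions with $n\ge1/\delta$ have $u_\delta\le v+\zeta$, and the far ones have $u_\delta\le v-\kappa$. There is also a position $(n,x,s)$ with $n\ge1/\delta$ and $|x-z|\le\delta$ from which some strategy $\sigma^1$ guarantees the event defining $u_\delta$ with probability at least $v-\zeta$.

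Let $\vartheta$ be a bounded stopping time that is not later than the first visit to $X$. Agent 2 may follow any strategy until $\vartheta$ and then switch to a nearly best reply to $\sigma^1$. This gives $v-\zeta\le\Pb(s_\vartheta\in X)+v+\zeta-\kappa\,\Pb(\text{far at }\vartheta)$. Thus, for every $\sigma^2$,
\begin{equation}\label{eq:far}
\kappa\,\Pb(\text{far at }\vartheta)\le\Pb(s_\vartheta\in X)+2\zeta .
\end{equation}

\emph{Step 4: Tenability.} Let $O,o,T,g$ be as in \eqref{eq:pair}. For $s\in T$ let $z_s$ be a point of $B_s$ nearest to $o$, so that $z_s\in O$. Let
\[
E_s=\{s'\in T:d(o,B_{s'})<d(o,B_s)\}.
\]
Take any $\beta$ so small that $d(z_s,B_{s'})\le4\beta$ implies $z_s\in B_{s'}$, for all $s,s'$. Put $q=e^{-1/\sqrt\beta}$ and $R=8/(\kappa q)$. Fix $M\ge1$. Let $w(s)$ be the positive part of $\lim_{\lambda\to0}w_{\lambda,M,R}(s)$, and let $\bar w=\max_Tw$. We claim that
\begin{equation}\label{eq:induct}
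w(s)\le15\sqrt\beta+\max\big\{\max_{E_s}w,\ q\bar w\big\}\qquad(s\in T).
\end{equation}

Apply Step 3 to $z=z_s$, and put $m=\lfloor\beta n\rfloor$ and $\lambda=1/(\beta^{3/2}n)$. Let $\vartheta$ be the first time $t$ at which $t=m$, or $s_t\in X\cup E_s$, or the position is far. Agent 1 follows $\sigma^1$ until $\vartheta$ and then plays optimally for \eqref{eq:aux}.

For $t\le m$, the vector $\Delta_t=x_{n+t}-z$ has norm at most $3\beta$. If $s_t\notin X$ and the position is not far, then $d(z,B_{s_t})\le4\beta$. So $z\in B_{s_t}$, whence $s_t\in T$ and $g(s_t,a_t)\le\ip{o-z}{c_t-z}$.

For $t<\vartheta$ we also have $s_t\notin E_s$, so $|o-x_{n+t}|\ge|o-z|-\beta^2$. Hence $|o-z-\Delta_t|^2\ge|o-z|^2-4\beta^2$, which gives $\ip{o-z}{\Delta_t}\le2\beta^2+\frac92\beta^2$. Therefore
\[
\sum_{i<t}\ip{o-z}{c_i-z}=(n+t)\ip{o-z}{\Delta_t}-n\ip{o-z}{x-z}\le15\beta^2n\qquad(t<\vartheta).
\]
Summation by parts now yields
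\[
\sum_{t<\vartheta}\lambda(1-\lambda)^tg(s_t,a_t)\le\lambda(15\beta^2n+4)=15\sqrt\beta+4\lambda .
\]

Consider next the discounted continuation value at $\vartheta$. As $\delta\to0$ we have $\lambda\to0$ and $(1-\lambda)^m\to q$. The continuation value is at most $4M$ at a far position, and at most $-RMq/2=-4M/\kappa$ at a goal state. By \eqref{eq:far}, these two cases together contribute at most $8M\zeta/\kappa$ in expectation. In every other case, either $s_\vartheta\in E_s$, or $\vartheta=m$ and $s_\vartheta\in T$. Letting $\delta\to0$ and then $\zeta\to0$ proves \eqref{eq:induct}.

Induction on $d(o,B_s)$ gives $\bar w\le15|\cS|\sqrt\beta+q\bar w$, so $\bar w\le30|\cS|\sqrt\beta$. Since $R$ does not depend on $M$ and $\beta$ is arbitrarily small, $(T,g)$ is tenable.

\emph{Step 5: The uniform case.} In part (i), suppose that a trap $C$ misses the domain. By \eqref{eq:usc} there is a $\delta$ such that $u_\delta(n,x,s)<1-\delta$ for all $s\in C$ and $n\ge1/\delta$. Against any $\sigma^1$, agent 2 can wait in $C$ until an arbitrarily late stage, and then cause $d(x_n,D)>\delta$ with probability greater than $\delta$. So $D$ is not uniformly approachable.
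\end{proof}

\section{A Learning Algorithm for Approachability}\label{sec:learn}

In this section $X=\emptyset$. A \emph{hypothesis} is a pair $(\Gamma',B)$, where $\Gamma'$ is a game with the given action set $\cA^1$ and $B$ is a Blackwell system of $\Gamma'$ contained in $D$.

Group the hypotheses by their state space, the size of $\cA^2$, the support of the kernel, the integer $\lceil1/p_{\min}\rceil$, and the domain of $B$. There are countably many groups. Within a group, the costs, the logarithms of the positive transition probabilities, and the sets $B_s$ with the Hausdorff metric all range over totally bounded spaces.

Put $\epsilon_k=2^{-k}$. We can therefore partition each group into finitely many \emph{cells} of depth $0$, called \emph{roots}, and partition each cell of depth $k$ into finitely many nonempty cells of depth $k+1$, called its \emph{children}, so that the following holds:
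\begin{quote}
any two hypotheses in a cell of depth $k$ have $(\epsilon_k/42)$-close games, and their sets $B_s$ are within Hausdorff distance $\epsilon_k/4$.
\end{quote}
In particular, their values of $V=d(x,B_s)^2$ differ by at most $\epsilon_k$.

Order the children of each cell. This defines a depth-first order on the tree below each root. For each cell $\nu$, of depth $k$ say, fix a representative $(\Gamma_\nu,B^\nu)\in\nu$ and a number $\eta_\nu\in(0,\epsilon_k/2]$, so that the $\eta_\nu$ sum to at most $1/2$ over each tree. Let $N_\nu=N(\Gamma_\nu,\eta_\nu)$ be given by Theorem \ref{thm:steer}. A cell counts as one of its own ancestors.

\medskip
\noindent\textbf{Learning Algorithm:} Play arbitrarily for $20$ stages, and then proceed as follows.
\begin{enumerate}
\item Begin a new \emph{run}. Draw a root $\nu$ and an integer $\ell\ge0$ independently, from fixed laws with full support. Play uniformly at random for $\ell$ stages. If the state is then outside the domain of $B^\nu$, return to step 1.
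\item Perform a \emph{trial} of $\nu$. Let $k$ be its depth, and steer by $(\Gamma_\nu,B^\nu)$. If a block is broken, return to step 1. Otherwise stop at the first $i\ge1$ such that
\begin{enumerate}
\item[(a)] $V_i>\max(V_0,\epsilon_k)+\epsilon_k$, or
\item[(b)] $\Pi_i\le\epsilon_k/8$ and $n_i\ge N_{\nu'}$ for every child $\nu'$ of $\nu$.
\end{enumerate}
Call $V_i$ the \emph{score} of the trial.
\item If the score is at most $2\epsilon_k$, replace $\nu$ by its first child and return to step 2.
\item Otherwise let $j\ge0$ be least such that the score exceeds $2\epsilon_j$. \emph{Reject} the ancestor of $\nu$ of depth $j$. Replace $\nu$ by the first cell that follows all descendants of the rejected cell in depth-first order, and return to step 2. If there is no such cell, return to step 1.
\end{enumerate}

\noindent\textbf{Explanation of the algorithm:} The agent does not try to identify the game, which the adversary could prevent. The score only tells her how much of her current hypothesis to give up. If the hypothesis is right to depth $j$, Theorem \ref{thm:steer} keeps the score below $2\epsilon_j$, so the correct part is retained. A tree has finitely many cells of each depth, so a run contains only finitely many failures of any given size. A run that never ends therefore brings the average to $D$, even if it settles on a false hypothesis.

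\begin{theorem}\label{thm:learn}
Let $D$ be closed. The learning strategy above approaches $D$ in every finite Stackelberg stochastic game in which $D$ is approachable. It also approaches $D$ in every finite stochastic game in which $D$ is approachable and at least one of the following holds: $D$ is uniformly approachable, the game is irreducible, or $D$ is convex.
\end{theorem}

\begin{proof}
\emph{Step 1: In any game, $d(x_n,D)\to0$ almost surely on the event that some run is endless.}

By \eqref{eq:pi} every trial ends, so an endless run tries infinitely many cells, in increasing depth-first order. Fix $j$. The tree has finitely many cells of depth at most $j$. Hence from some point on, all the cells tried descend from a single cell of depth $j$.

Each of these trials has score at most $2\epsilon_j$, since otherwise that cell or one of its ancestors would be rejected. The next trial therefore starts with $V_0\le3\epsilon_j$. By rule (a), each of its blocks starts with $V\le4\epsilon_j$. Since $B^\nu_s\subset D$, fact \eqref{eq:short} gives $\limsup_n d(x_n,D)^2\le4\epsilon_j$. Now let $j\to\infty$.

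\smallskip
\emph{Step 2: A run with a correct root is endless with probability at least $1/2$.}

Suppose that the root contains a hypothesis $(\Gamma,B)$ whose game is the true game. Suppose also that the first trial starts in the domain, at a stage at least $N_{\rm root}$. Call the cells containing $(\Gamma,B)$ \emph{correct}. They form an infinite branch of the tree.

A cell $\nu$ other than the root is tried only after its parent has passed step 3 of the algorithm. The parent's trial then stopped by rule (b), because rule (a) forces a score above $2\epsilon_k$. So the trial of $\nu$ starts at a stage at least $N_\nu$, and it starts in the common domain of the tree.

Let $k$ be the depth of $\nu$, and let $j\le k$ be the depth of its deepest correct ancestor. By Theorem \ref{thm:steer}, with conditional probability at least $1-\eta_\nu$ the trial has no broken block and satisfies
\begin{equation}\label{eq:good}
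V_i\le\Pi_iV_0+(1-\Pi_i)\epsilon_j+\epsilon_k/2 .
\end{equation}
Each cell is tried at most once in a run. So with probability at least $1/2$ this holds for all trials of the run. Assume that it does.

If the trial of $\nu$ stops by rule (b), then \eqref{eq:good} and $V_0\le4$ show that its score is at most $2\epsilon_j$. If it stops by rule (a), then
\[
V_0+\epsilon_k<V_i\le\max(V_0,\epsilon_j)+\epsilon_k/2 .
\]
The maximum must be $\epsilon_j$, so the score is again at most $2\epsilon_j$. Thus no correct cell is ever rejected. The search can move past the correct branch only by rejecting a cell on it, so the run is endless.

\smallskip
It remains to show that almost surely there are only finitely many runs. If there are infinitely many, their starting times tend to infinity almost surely. So we need only consider runs that start late. Below, $q$ denotes a positive constant that depends on the game but not on the past or on $\sigma^2$.

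\smallskip
\emph{Step 3: The three cases with simultaneous moves.}

In each case there is a hypothesis $(\Gamma,B)$ whose domain $G$ meets every trap. If $D$ is uniformly approachable, this is Proposition \ref{prop:nec}(i). If $\Gamma$ is irreducible, the same proposition suffices, because the only trap is $\cS$.

If $D$ is convex, take $B_s=D$ for all $s$. In \eqref{eq:pair} we then have $T=\cS$ and $g\le\ip{o-z}{c-z}$, where $z$ is the projection of $o$ onto $D$. A strategy that approaches $D$ ensures $\limsup_n\ip{o-z}{x_n-z}\le0$ almost surely. By (F4), the scalar game with cost $\ip{o-z}{c-z}$ has limit value at most $0$. So $(T,g)$ is tenable.

By (F1), and because $\ell$ is drawn privately, a late run draws the correct root and is in $G$ after $\ell$ stages with probability bounded away from zero. By Step 2 it is endless with conditional probability at least $q$. Hence there are finitely many runs almost surely.

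\smallskip
\emph{Step 4: Stackelberg games.}

Let $C$ be a trap. Call a reply to $(s,a^1)$, where $s\in C$, \emph{legal} if it keeps the state in $C$ with probability one. Let $\Gamma_C$ be the game on $C$ in which each illegal reply is given the cost and the transition law of a fixed legal reply to the same $(s,a^1)$. This only restricts agent 2, so $D$ is approachable in $\Gamma_C$.

Put $C_0=\cS$. Given a trap $C_i$, Proposition \ref{prop:nec}(i) provides a hypothesis $(\Gamma_{C_i},B^i)$ with nonempty domain $G_i\subset C_i$. Let $C_{i+1}$ be the union of the traps of $\Gamma$ contained in $C_i\setminus G_i$. It is a trap or empty, and the construction stops after at most $|\cS|$ steps. Give the states of $C_i\setminus C_{i+1}$ \emph{rank} $i$.

We claim that a late run starting at a state of rank $i$ is, with probability at least $q$, either endless or ends at a state of lower rank. Apply (F1) with $Y=G_i\cup(\cS\setminus C_i)$. With probability bounded away from zero, the root of $(\Gamma_{C_i},B^i)$ is drawn and the state after $\ell$ stages lies in $Y$. If that state is outside $C_i$, the run ends there, at a lower rank.

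Suppose instead that it lies in $G_i$. Until the first illegal reply for $C_i$, the play has the same law as a play of $\Gamma_{C_i}$. By Step 2, with probability at least $1/2$ either the run is endless or an illegal reply occurs during it. After the first illegal reply, the next state is outside $C_i$ with probability at least $p_{\min}$. The current block is then broken, and the run ends at a lower rank. This proves the claim.

By induction on the rank, from the start of any late run, with conditional probability at least $q^{|\cS|}$ one of the next $|\cS|$ runs is endless. Hence there are finitely many runs almost surely, and Step 1 completes the proof.
\end{proof}

\begin{remark}\label{rem:rate}
A learner cannot make the convergence uniform in $\sigma^2$, even if only two games are possible. Take one state, $a^1\in\{-1,1\}$, replies $b\in\{0,1\}$ and an unknown $\theta\in\{-1,1\}$. Let
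\[
c=\tfrac12\big(a^1,\ b\,I\{a^1\ne\theta\}\big),\qquad D=\{(-\tfrac12,0),(\tfrac12,0)\}.
\]
An informed agent stays in $D$ by playing $\theta$. Let agent 2 reply $0$ before stage $N$ and $1$ afterwards. The law of $x_N$ does not depend on $\theta$. So for some $\theta$, with probability at least $1/2$, the first coordinate of $x_N$ does not have the sign of $\theta$. Convergence to $D$ forces $x_n\to(\theta/2,0)$, so this coordinate must pass near $0$ at or after stage $N$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Games with Losing States}

Call a state \emph{losing} if no strategy of agent 1 ensures $d(x_n,D)\to0$ almost surely from it. No learner can be sure to avoid such states, since an untried action may lead to one. In Stackelberg games they are the only obstacle.

\begin{corollary}
Let agent 1 use the learning algorithm in an arbitrary finite Stackelberg stochastic game. For every $\sigma^2$, almost surely either $d(x_n,D)\to0$ or losing states are visited infinitely often.
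\end{corollary}

\begin{proof}
Make the losing states absorbing, with a cost in $D$. Then $D$ is approachable in the modified game. By Step 4 above, which holds whatever the past, any run in that game is almost surely followed by only finitely many runs. The two games agree until a losing state is visited. So in the original game, on the event that there are infinitely many runs, a losing state is almost surely visited after the start of each of them. On the complementary event, Step 1 applies.
\end{proof}

\subsection{General Simultaneous-Move Games}\label{sec:eps}

Step 4 used the fact that a forbidden reply leaves the trap with probability at least $p_{\min}$. With simultaneous moves, this may happen only if agent 1 plays an action that is itself dangerous. She then has to adjust the risk she takes to her past costs, as in the Big Match \cite{BF} and in \cite{MN}.

\begin{theorem}\label{thm:eps}
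For every closed $D$ and every $\epsilon\in(0,1)$ there is a learning strategy such that, in every finite stochastic game in which $D$ is approachable, $\limsup_nd(x_n,D)\le2\epsilon$ almost surely for every $\sigma^2$ and every initial state.
\end{theorem}

\begin{proof}
Put $\rho=\epsilon^2/336$ and $\eta=\epsilon^2/8$, so that $42\rho+\eta=\epsilon^2/4$. In any block, $|Z-V|\le16(1+\lambda L)$ and $\Pb(\lambda L>t)\le2e^{-t}$. By Taylor's formula there is an $\alpha\in(0,1/2]$, depending only on $\epsilon$, such that
\begin{equation}\label{eq:taylor}
\E\,e^{2\alpha(Z-V)}\le1+2\alpha(\E Z-V+\epsilon^2/4).
\end{equation}

\emph{The strategy.} Choose a countable family of games in which $D$ is approachable, such that every game in which $D$ is approachable is $\rho$-close to a member. For each member $\Gamma'$ put $X_0=\emptyset$. While $X_i\ne\cS$, let $B^i$ be a system given by Proposition \ref{prop:nec}(ii) for the goal set $X_i$, let $G_i$ be its domain, and put $X_{i+1}=X_i\cup G_i$. Give the states of $G_i$ rank $i$.

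Agent 1 makes successive independent draws from a law that gives positive probability to every pair $(\Gamma',i)$ and to the option of playing one arbitrary stage. If she draws $(\Gamma',i)$ at a state $s\in G_i$, she makes the following \emph{attempt} before drawing again.

She replaces the current average by a point of $B^i_s$, and from then on updates this fictitious average with the true costs. She plays blocks for $(\Gamma',B^i)$ and the fictitious average, with $R$ from Proposition \ref{prop:block} and
\[
M=1/\max(\Phi,\gamma^2),\qquad\text{where }\Phi=\exp\big(\alpha(V-\epsilon^2)/\gamma\big).
\]
The attempt ends when a block is broken or when $V\ge\epsilon^2$. Thus $1\le M\le\gamma^{-2}$ throughout. If an attempt is endless, the difference between the two averages tends to $0$, and \eqref{eq:short} gives $\limsup_nd(x_n,D)\le2\epsilon$.

\emph{One attempt.} Let the true game be $\rho$-close to $\Gamma'$, and let the attempt start at a late stage $n_0$. For each block put $\Phi^+=\Phi\,e^{2\alpha(Z-V)}$. We claim that, for an absolute constant $C$,
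\begin{equation}\label{eq:super}
\E\Phi^++2\alpha\,\Pb(F)\le\Phi+32\alpha R\,\Pb(H)+C\gamma^2 .
\end{equation}
If $\Phi\ge\gamma^2$, then $V\ge\epsilon^2-(2\gamma/\alpha)\log(1/\gamma)\ge\epsilon^2/2$. So \eqref{eq:taylor} gives $\E\Phi^+\le\Phi+2\alpha\Phi(\E Z-\epsilon^2/4)$, and \eqref{eq:super} follows from \eqref{eq:mean} because $\Phi M=1$. If $\Phi<\gamma^2$, then $\E\Phi^+=O(\gamma^2)$ by \eqref{eq:taylor}, and $\Pb(F)\le16R\,\Pb(H)+O(\gamma^2)$ by \eqref{eq:mean}. This proves the claim.

If the attempt continues, the next value of $\Phi$ is at most $\Phi^+$. This follows from \eqref{eq:drift}, since $\gamma$ decreases and $V^+<\epsilon^2$. If the attempt ends with $V^+\ge\epsilon^2$, then $\Phi^+\ge1$.

Let $P_H$ be the probability that the attempt ends at a goal state, and $P_F$ the probability that it ends in any other way. Summing \eqref{eq:super} over the blocks and using \eqref{eq:squares}, we get
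\[
2\alpha P_F\le e^{-\alpha\epsilon^2/\gamma(n_0)}+32\alpha RP_H+16C/\log n_0 .
\]
For large $n_0$ this gives $P_F\le16RP_H+1/2$. Since $P_H\le1-P_F$, we obtain $1-P_F\ge1/(32R+2)$.

Thus at a late stage and a state of rank $i$, with probability bounded away from zero, the next draw starts an attempt that is endless or ends at a lower rank. As in Step 4 above, some attempt is endless almost surely.
\end{proof}

\subsection{The Tolerance Cannot Be Removed}

The following example combines the Big Match \cite{BF} with the impossibility of testing whether the bias of a coin is rational for all values of the bias \cite{Cover,DP}.

\begin{theorem}\label{thm:counter}
There are a closed set $D\subset\mathbb{R}^4$ and a family of simultaneous-move games with twelve states, differing only in their kernels, such that $D$ is approachable in each game, but no behavioral strategy approaches $D$ in all of them.
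\end{theorem}

\begin{proof}
We define games $\Gamma(\theta,\zeta)$ for $\theta\in(0,1)$ and $\zeta\in\{0,1/2\}$. A state consists of a \emph{phase} and a bit $\omega$, which is drawn afresh at each stage and equals $1$ with probability $\theta$. The cost is $(\omega,u,v,y)$. (Halving the costs and $D$ gives the normalization of Section \ref{sec:prelim}.) The phases and the values of $(u,v,y)$ are as follows.
\begin{itemize}
\item \emph{Load.} Agent 2 chooses $(1,0,0)$ or $(0,1,0)$, and either stays or moves to Match.
\item \emph{Match.} Agent 2 chooses $(0,0,y)$ with $y\in\{0,1\}$, and either stays or moves to Reset. At the same time agent 1 may \emph{challenge}. A challenge overrides this move, and leads to End if $y=1$ and to Free if $y=0$.
\item \emph{Free.} The cost is $(0,0,1)$. Agent 2 stays or moves to Reset.
\item \emph{Reset.} Agent 1 may stay at cost $(0,0,-1/2)$. At zero cost she may instead move to Load or \emph{gamble}. A gamble leads to End with probability $\zeta$, and otherwise to Penalty.
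\item \emph{Penalty.} The cost is $(0,0,-1)$. Agent 2 stays or moves to Load.
\item \emph{End.} This phase is absorbing, with zero cost.
\end{itemize}
For $r\in(0,1]$ let $h(\omega,r)=|\sin(\pi/r)|+|\sin(\pi\omega/r)|$. The target is the closed set
\[
D=\Big\{(\omega,u,v,y)\in[0,1]^4:\ u=0\ \text{ or }\ y\le h\Big(\omega,\frac{u}{u+v}\Big)\Big\}\ \cup\ \big([0,1]\times\{(0,0,-1)\}\big).
\]
The family consists of all games $\Gamma(\theta,1/2)$, together with the games $\Gamma(\theta,0)$ for irrational $\theta$.

Write $x_n=(\bar\omega,\bar u,\bar v,\bar y)$. Note that $\bar\omega\to\theta$ almost surely, and that the ratio $r=\bar u/(\bar u+\bar v)$ changes only in Load. If the phase is eventually constant and different from Reset, then $d(x_n,D)\to0$.

\smallskip
\emph{Step 1: $D$ is approachable in $\Gamma(\theta,1/2)$.} Agent 1 gambles at every visit to Reset. Almost surely there are finitely many such visits. Every cycle of phases passes through Reset, so the phase is eventually constant.

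\smallskip
\emph{Step 2: $D$ is approachable in $\Gamma(\theta,0)$ for irrational $\theta$.} Say that a stage has \emph{class} $j$ if $\bar u>0$ and $1/(j+1)<r\le1/j$. The minimum $h_j$ of $h(\theta,\cdot)$ on $[1/(j+1),1/j]$ is positive. Put $t_j=1-2^{-h_j}$.

Agent 1 keeps numbers $q_j$, initially equal to $1$. At a Match stage of class $j$ she challenges with probability $q_j$. She then replaces $q_j$ by $\min(1,2q_j)$ if $y=1$, and by $(1-t_j)q_j$ if $y=0$. She does not challenge when $\bar u=0$. In Reset she stays while $\bar y>0$ and then moves to Load.

Summing the increments of $q_j$ over the Match stages of class $j$ gives
\[
t_j\sum q_j(1-y)\le1+\sum q_jy .
\]
Since moves are simultaneous, $\E\sum q_jy$ is the expected number of class $j$ challenges that lead to End, which is at most $1$. Hence $\E\sum q_j<\infty$. So almost surely there are finitely many challenges of class $j$, and the cap on $q_j$ acts finitely often.

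Let $Y_j(n)$ count the Match stages of class $j$ with $y=1$ before stage $n$. For a random constant $\kappa_j>0$ we have $1\ge q_j\ge\kappa_j2^{Y_j(n)-h_jn}$. Therefore $Y_j(n)\le h_jn+O(1)$.

Each stay in Reset is finite, so we may assume that Load is entered infinitely often. The total $n\bar y$ is bounded below, and it is nonpositive whenever Load is entered from Reset. Fix $J$, and consider a late stage with $\bar u>1/J$. Its class $j$ is less than $J$. If the phase is Load, then $\bar y\le0$. Otherwise the class has been $j$ since Load was last left, and no challenge has occurred since then. So
\[
\bar y\le Y_j(n)/n\le h(\theta,r)+o(1).
\]
Hence $\limsup_nd(x_n,D)\le1/J$ for every $J$.

\smallskip
\emph{Step 3: Forcing a gamble.} Suppose that $\sigma^1$ approaches $D$ in every $\Gamma(\theta,1/2)$. Let $\theta$ be rational with denominator $j$, so that $h(\theta,1/j)=0$. Let $\delta\in(0,1)$. In $\Gamma(\theta,0)$, take any history that has positive probability under $\sigma^1$ and some $\sigma^2$, and that has not reached End. We claim that agent 2 can continue so that a gamble occurs with probability at least $1-\delta$.

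She first heads for Load, using $y=0$ if the phase is Match, and then repeats the following cycle. On entering Load at a stage $m$, she stays until $(\bar u,\bar v,\bar y)$ is within $1/m$ of $(1/j,1-1/j,0)$. She then enters Match, at stage $n$ say, and stays until stage $2n$. There she chooses $y=1$ with probability $\delta2^{-k-1}$, where $k$ is the number of challenges since the given history. If Free is entered at a stage $n'$, she stays there until stage $2n'$.

The probability of reaching End is at most $\delta$. Let $A$ be the event that End is not reached and no further gamble occurs. Almost surely on $A$, one of the following holds.
\begin{itemize}
\item The play stays in Reset forever, and $\bar y\to-1/2$.
\item There are infinitely many cycles but only $k$ challenges. At the stages $2n$ we then have $r\to1/j$, $\bar u\to1/(2j)$ and $\bar y\to\delta2^{-k-2}$.
\item There are infinitely many challenges. At the stages $2n'$ we then have $r\to1/j$, $\liminf\bar u\ge1/(4j)$ and $\liminf\bar y\ge1/2$.
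\end{itemize}
In each case $x_n$ has a limit point outside $D$. The given history also has positive probability in $\Gamma(\theta,1/2)$, and on $A$ the continuations in the two games have the same law. Hence $A$ is null, which proves the claim.

After the gamble, agent 2 stays in Penalty until $\bar y<-3/4$, and then stays in Load. At some later stage $\bar y\in[-3/4,-1/4]$, so that $d(x_n,D)\ge1/4$. Call a stage with $d(x_n,D)\ge1/4$ \emph{bad}.

\smallskip
\emph{Step 4: Choosing $\theta$.} Enumerate the rationals, and start the play in Load. We construct nested nondegenerate closed intervals $I_k\subset(0,1)$, stages $N_k$, and successive extensions of a strategy $\sigma^2$ up to stage $N_k$. The interval $I_k$ will omit the first $k$ rationals. For every $\theta\in I_k$, with probability greater than $1/2$ in $\Gamma(\theta,0)$, there will be at least $k$ bad stages by stage $N_k$ and End will not have been reached.

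The case $k=0$ is trivial. Given $I_k$, pick a rational $\theta$ in its interior. Apply Step 3 after stage $N_k$ with a small $\delta$, and take $N_{k+1}$ large. The required probability for $k+1$ then exceeds $1/2$ at this $\theta$. It is a polynomial in the bias of the coin, so it exceeds $1/2$ on a neighborhood of $\theta$. Choose $I_{k+1}\subset I_k$ inside this neighborhood, omitting the next rational.

Any $\theta\in\bigcap_kI_k$ is irrational. In $\Gamma(\theta,0)$, the strategy $\sigma^2$ produces infinitely many bad stages with probability at least $1/2$. So $\sigma^1$ fails in a member of the family.
\end{proof}

\section{Conclusion}\label{sec:concl}

In finite Stackelberg stochastic games, every approachable closed set can be approached by an agent who does not know the game. With simultaneous moves, ignorance costs less than any prescribed tolerance, although it can rule out exact convergence.

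The search used here is far from practical, and it would be useful to know for which non-convex targets it can be replaced by an efficient procedure. We have also assumed that the state is observed. Our use of semialgebraicity depends on this, and learning with a hidden state will need other tools.

\ \\
\noindent\textbf{\large APPENDIX}

\medskip
Let $P$ be a stochastic matrix on a finite set, let $\lambda\in(0,1)$, and put $t=(1-\lambda)/\lambda$. The normalized discounted occupation measures are the rows of
\[
\lambda\sum_{n\ge0}(1-\lambda)^nP^n=\big(I+t(I-P)\big)^{-1}.
\]
Consider the spanning forests whose edges are directed toward the roots, and give a forest the weight $\prod tP(i,j)$, the product being over its edges $(i,j)$. The matrix-forest theorem \cite{CA} states that the $(s,s')$ entry of the matrix above is the total weight of the forests in which $s$ lies in the tree rooted at $s'$, divided by the total weight of all forests.

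In Proposition \ref{prop:robust}, a forest of positive weight has at most $|T|\le|\cS|$ edges. Passing from $\Gamma'$ to $\Gamma$ multiplies the weight of each edge by a factor in $[e^{-\rho/|\cS|},e^{\rho/|\cS|}]$. So the numerator and the denominator each change by a factor in $[e^{-\rho},e^{\rho}]$. Hence $e^{-2\rho}\mu'\le\mu\le e^{2\rho}\mu'$, uniformly in $\lambda$ and in the stationary strategies.

\end{document}
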